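# Multi-Mode Tensor Nuclear Norm Completion of Nearly Low-Rank Tensors Can Be Far Worse Than Every Single Mode

Claude

*Autonomous unpublished manuscript*

***Abstract*—High-order versions of the tensor singular value decomposition (t-SVD) reduce its dependence on orientation by averaging nuclear norms over several modes. We show that, on nearly low-rank tensors, this average can be much worse than each of its terms. For every order $d\ge3$ and every $\beta\in(0,1/2)$, we construct $n\times\cdots\times n$ tensors that are close to tensor-element rank $n/K$ in each mode, where $K$ is a small power of $n$. With a bound on the entries included in the model, every single-mode nuclear norm completes these tensors with vanishing error at sampling rate $K^{-1+\beta}$. The multi-mode element-based tensor nuclear norm has relative error at least $1-o(1)$ even at rate $K^{-\beta}$. For $d\ge4$, this persists when the orthogonal transforms are learned to global optimality. The cause is that the truncations in different modes cannot be merged into one tensor. For bounded rank and fixed transforms, we also determine when merging is possible with a dimension-free rank: the mode pairs must form a single pair or a triangle. The cyclic family of modes therefore has this property at order three and at no higher order.**

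***Index Terms*—High-order tensor, low-rank tensor completion, multi-mode tensor nuclear norm, tensor-element rank, simultaneous truncation.**

## I. Introduction

Tensor completion estimates a multiway signal from a subset of its entries, usually under a low-rank prior. The t-SVD [2] supplies such a prior through the ranks of matrix slices in a transform domain. Its truncation is optimal [3], and its nuclear norm has recovery guarantees at order three [4] and beyond [5].

A slice involves two modes, so this prior depends on an orientation. The usual response is to add the nuclear norms of several orientations [6], [7]. Liu *et al.* [1] do so within one algebraic framework. They transform all $d$ modes, define a tensor-element rank for each pair of cyclically adjacent modes, and minimize the multi-mode element-based tensor nuclear norm (METNN). Their recovery theorem concerns exactly low-rank tensors and fixed transforms, while their algorithm also learns the transforms.

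Measured signals are only approximately low rank, and their singular values are inspected one orientation at a time. Passing to a multi-mode model thus relies on a premise: a tensor that is close to low rank in each mode separately should be close to one tensor that is low rank in all modes. The higher-order SVD proves this for the Tucker rank [8], and the tensor-train SVD does so for its format [9]. For slices, truncating one orientation can raise the ranks in another.

This paper shows that the premise is false in general and that its failure can defeat the METNN. There are three contributions.

1) For every $d\ge3$, we construct tensors that are close to rank $n/K$ in each mode but almost orthogonal to all tensors of rank at most $n/K^{\beta}$ in all modes. Here $\beta>0$ is arbitrarily small and $K$ is a small power of $n$. For $d\ge4$, no change of orthogonal transforms removes the obstruction.
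2) We separate the METNN from all of its terms in completion from random entries. With an entry bound in the model, every single mode succeeds on these tensors at rate $K^{-1+\beta}$, while the METNN fails at rate $K^{-\beta}$.
3) For bounded rank and fixed transforms, we classify the families of mode pairs that admit dimension-free simultaneous truncation. At order three, we give a polynomial-time algorithm, whose output rank is subexponential in the input rank. At every higher order, the cyclic family fails already at rank one.

The negative results concern constructed tensors in large dimension. They contradict neither the exact-rank theorem nor the experiments of [1].

Section II discusses earlier work, and Section III fixes notation. Section IV presents the obstruction, Section V applies it to completion, and Section VI gives the classification. Section VII concludes. The proofs are in the appendices.

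## II. Related Work

The closest work falls into two groups.

- *Sums of norms.* Oymak *et al.* [10] and Mu *et al.* [11] showed that, for Gaussian measurements and exactly structured signals, combining norms does not improve on the order of the best single norm. Latent norms, which split a tensor among the modes, were studied in [12] and, for tubal ranks, in [7]. The positive half of our completion theorem adapts the Rademacher argument of [13].
- *Simultaneous approximation.* The Eckart–Young theorems in [3], [14], [15] treat one orientation. Chernikov and Towsner [16] derive global approximations from slice-wise hypotheses for bounded functions under product measures. Our errors are relative to the Frobenius norm, and the transformed tensor may be sparse. Related local-to-global principles fail for tensor products of codes [17] and for simultaneous quantum typicality [18].

The results of [10], [11] say that a sum is no better than its best term. We show that it can be polynomially worse than its worst term. Our construction uses two classical devices, typical sets of tensor powers and Richardson extrapolation. Our third-order algorithm combines leverage-score sampling [19] with shared random thresholds [20].

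## III. Notations and Preliminaries

All tensors are real, and logarithms are natural. Table I lists the notation.

TABLE I: NOTATIONS

| Notation | Meaning |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\Vert\mathcal X\Vert_F$, $\Vert\mathcal X\Vert_\infty$ | Frobenius norm, largest absolute entry |
| $\Vert M\Vert$, $\Vert M\Vert_*$ | Spectral and nuclear norms of a matrix |
| $\circ$, $\otimes$, $\odot$ | Outer, Kronecker, and entrywise products |
| $\Vert\mathcal X\Vert_\sigma$ | Maximum of $\langle\mathcal X,u_1\circ\cdots\circ u_d\rangle$ over unit vectors |
| $\mathcal X_\Omega$ | $\mathcal X$ with the entries outside $\Omega$ set to zero |

*Definition 1 (Slices, ranks, and tails):* For a pair $e$ of modes, an $e$-slice is a matrix obtained by fixing the other $d-2$ indices. Given orthogonal matrices $T=(T_1,\dots,T_d)$, the core of $\mathcal X$ is
$$\Phi_T(\mathcal X)=\mathcal X\times_1T_1^\top\cdots\times_dT_d^\top .$$
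We write $\operatorname{rank}_e(\mathcal X)$ for the largest rank of an $e$-slice of the core. The tail $\tau_e^r(\mathcal X)$ is the Frobenius distance from $\mathcal X$ to the tensors with $\operatorname{rank}_e\le r$. It is attained by truncating every $e$-slice of the core.

"Mode $k$" refers to the pair $\{k,k+1\}$, with $d+1$ read as $1$. Thus $\operatorname{rank}_k$ is the mode-$k$ tensor-element rank of [1].

*Definition 2 (ETNN and METNN [1]):* The norm $\|\mathcal X\|_{\mathrm{ETNN}_k(T)}$ is the sum of the nuclear norms of the mode-$k$ slices of $\Phi_T(\mathcal X)$, and
$$\|\mathcal X\|_{\mathrm{METNN}(T)}=\frac1d\sum_{k=1}^d\|\mathcal X\|_{\mathrm{ETNN}_k(T)}.$$

Let $\operatorname{op}_k(\mathcal Z)$ be the largest spectral norm of a mode-$k$ slice of $\mathcal Z$ itself, and let $\operatorname{sr}_k(\mathcal Z)$ be the sum of the ranks of these slices. For tensors of side $n$, duality and the Cauchy–Schwarz inequality give
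$$|\langle\mathcal Z,\mathcal Y\rangle|\le\operatorname{op}_k(\Phi_T(\mathcal Z))\,\|\mathcal Y\|_{\mathrm{ETNN}_k(T)},\tag{1}$$
$$\|\mathcal Y\|_{\mathrm{ETNN}_k(T)}\le\sqrt{n^{d-2}\operatorname{rank}_k(\mathcal Y)}\,\|\mathcal Y\|_F\le n^{(d-1)/2}\|\mathcal Y\|_F.\tag{2}$$

*Lemma 1 (Known inequalities):*

1) (Matrix Bernstein [21, Thm. 1.6].) Let $S_i$ be independent centered matrices with at most $n$ rows and columns, and let $\|S_i\|\le B$. Put $v=\max\{\|\sum\mathbb ES_iS_i^\top\|,\|\sum\mathbb ES_i^\top S_i\|\}$. For $\lambda>0$, we have $\|\sum S_i\|\le\lambda\sqrt v+\lambda^2B$ except with probability $2ne^{-\lambda^2/4}$.
2) ([22, Thm. 6.7].) Let $g$ be a function of independent variables, and let $g_i$ be its infimum over the $i$th variable. If $\sum_i(g-g_i)^2\le v$ always, then $\mathbb P(g>\mathbb Eg+u)\le e^{-u^2/(2v)}$ for $u>0$.
3) ([23].) Let an order-$d$ tensor $\mathcal B$ of side $n$ have independent Bernoulli$(p)$ entries, with $p\ge(\log n)/n$. Then $\|\mathcal B-\mathbb E\mathcal B\|_\sigma\le C_d\sqrt{np}\log^{d-2}n$ with probability at least $1-n^{-d}$.

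## IV. An Obstruction to Simultaneous Truncation

The construction starts from a seed tensor. The seed is compressible in every mode. Up to a small error, it is also the sum of two tensors, each of which has uniformly small singular values in one mode.

*Lemma 2:* Fix $d\ge3$ and $A\ge1$. There is a constant $C$ such that the following holds for infinitely many $K$, with $\varepsilon=K^{-1/(1300A)}$. There are integers $s,n_0$ with $2Ks\le n_0\le K^C$, where $K,s,n_0$ are powers of two, and an order-$d$ tensor $\mathcal B$ of side $n_0$ and unit Frobenius norm, such that:

1) For each $k\in[d]$, some $\mathcal B_k$ satisfies $\|\mathcal B_k\|_F\le1$, $\operatorname{sr}_k(\mathcal B_k)\le s$, and $\|\mathcal B-\mathcal B_k\|_F\le\varepsilon$.
2) $\mathcal B=\mathcal Z_1+\mathcal Z_2+\mathcal E$, where $\|\mathcal E\|_F\le\varepsilon$ and
$$\operatorname{op}_k(\mathcal Z_k)\le(Ks)^{-1/2},\qquad\|\mathcal Z_k\|_F\le K^{1/A}\qquad(k=1,2).$$

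Lemma 2 is proved in Appendix A. Tiling a large tensor with randomly signed and permuted copies of the seed gives the first main result.

*Theorem 1:* Fix $d\ge3$ and $\beta\in(0,1/2)$. There are $c\in(0,\beta/8]$ and infinitely many pairs $(n,K)$, with $n^c\le K\le n$, for which the following holds. Let $T^\circ$ consist of orthogonal $n\times n$ matrices with entries of magnitude at most $2/\sqrt n$, such as discrete cosine matrices. Then there are tensors $\mathcal X,\mathcal X_1,\dots,\mathcal X_d$, with $\|\mathcal X\|_F=1$, $\|\mathcal X_k\|_F\le1$, and all entries bounded by
$$\alpha=n^{-d/2}\log^3n,$$
that have two properties.

1) Under $T^\circ$, for every $k\in[d]$,
$$\operatorname{rank}_k(\mathcal X_k)\le n/K,\qquad\|\mathcal X-\mathcal X_k\|_F\le K^{-c}.$$
2) For $T=T^\circ$ and every tensor $\mathcal Y$,
$$|\langle\mathcal X,\mathcal Y\rangle|\le K^{\beta/4}\,\frac{\|\mathcal Y\|_{\mathrm{METNN}(T)}}{n^{(d-1)/2}}+K^{-c}\|\mathcal Y\|_F.\tag{3}$$
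If $d\ge4$, then (3) holds for all orthogonal $T$ simultaneously.

Theorem 1 is proved in Appendix B.

*Remark 1:* If $\operatorname{rank}_k(\mathcal Y)\le n/K^\beta$ for all $k$, then (2) and (3) give $|\langle\mathcal X,\mathcal Y\rangle|\le2K^{-c}\|\mathcal Y\|_F$. Rank $n/K$ therefore suffices in each mode, while a rank $K^{1-\beta}$ times larger captures almost nothing in all modes together. This limits every method with such an output, whether convex or not.

## V. Tensor Completion With One Mode and With All Modes

### A. Completion Models

Let $\Omega$ contain each position independently with probability $\rho$. For a penalty $\nu$, consider
$$\min_{\mathcal Z}\ \nu(\mathcal Z)\quad\text{s.t.}\quad\mathcal Z_\Omega=\mathcal X_\Omega,\quad\|\mathcal Z\|_\infty\le\alpha.\tag{4}$$
The *single-mode model* uses $\mathrm{ETNN}_k$, and the *multi-mode model* uses the METNN. The transforms are *fixed* if $T=T^\circ$ and *learned* if the penalty is also minimized over all orthogonal $T$. Without the entry bound, the multi-mode model is the orthogonal-transform model of [1].

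We also consider the *latent model*, in the sense of [7], [12], with
$$\nu(\mathcal Z)=\min\Big\{\sum_k\|\mathcal W_k\|_{\mathrm{ETNN}_k(T^\circ)}:\sum_k\mathcal W_k=\mathcal Z\Big\}.$$

### B. Separation of the Sampling Rates

*Theorem 2:* Let $\mathcal X$ be as in Theorem 1. The following statements hold with probability tending to one as $n\to\infty$.

1) If $\rho\ge K^{-1+\beta}$, then every minimizer $\hat{\mathcal X}$ of every single-mode model (4), with fixed or learned transforms, satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F\le K^{-c/5}.$$
The same holds for the latent model.
2) If $\rho\le K^{-\beta}$, then every minimizer of the multi-mode model with fixed transforms, with or without the entry bound, satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F\ge1-K^{-c/5}.$$
For $d\ge4$, the same holds with learned transforms.

Theorem 2 is proved in Appendix C.

*Remark 2:* Take $\beta=0.01$. Each of the $d$ norms succeeds at rate $K^{-0.99}$, whereas their average is asymptotically no better than the zero estimate at rate $K^{-0.01}$. The natural range of rates runs from $1/K$, the order of the degrees of freedom per entry at rank $n/K$, to $1$. The gap covers almost all of this range on a logarithmic scale.

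*Remark 3:* The proof of part 2 uses only that $\mathcal X_\Omega$ is feasible. It therefore covers any tolerance in the data constraint. It also covers any fixed positive weights on the modes, since these change the penalty by a bounded factor.

## VI. Simultaneous Truncation at Bounded Rank

The rank in Theorem 1 grows with $n$. We now keep it bounded. The transforms are fixed in this section, so we identify a tensor with its core.

### A. Classification of the Families of Modes

*Definition 3 (Truncatable family):* A family $G$ of mode pairs is truncatable if, for every $r\ge1$ and $\delta>0$, there are $R$ and $\varepsilon>0$ with the following property. Every tensor $\mathcal X$, of any size, with $\max_{e\in G}\tau_e^r(\mathcal X)\le\varepsilon\|\mathcal X\|_F$ lies within $\delta\|\mathcal X\|_F$ of a tensor $\mathcal Y$ with $\max_{e\in G}\operatorname{rank}_e(\mathcal Y)\le R$.

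*Theorem 3:* Let $\mathcal X$ have order three, $r\ge1$, and $0<\delta<1$. Algorithm 1 returns a tensor $\mathcal Y$ such that
$$\mathbb E\|\mathcal X-\mathcal Y\|_F\le5\max_e\tau_e^r(\mathcal X)+8\delta\|\mathcal X\|_F,$$
$$\max_e\operatorname{rank}_e(\mathcal Y)\le(2r/\delta)^{C\sqrt r/\delta^3}.$$
The maxima are over the three pairs, and $C$ is an absolute constant.

*Theorem 4:* For every prime power $q$, there is a nonzero fourth-order tensor $\mathcal X$, with entries in $\{0,1\}$ and sides at most $3q^6$, such that:

1) $\tau^1_{\{1,2\}}(\mathcal X)\le q^{-1/2}\|\mathcal X\|_F$, and $\operatorname{rank}_e(\mathcal X)=1$ for the other five pairs.
2) Every $\mathcal Y$ of rank at most $R$ for both $\{1,2\}$ and $\{3,4\}$ satisfies
$$|\langle\mathcal X,\mathcal Y\rangle|\le2\sqrt{R/q}\,\|\mathcal X\|_F\|\mathcal Y\|_F.$$

*Theorem 5:* A nonempty family of mode pairs is truncatable if and only if it is a single pair or consists of the three pairs of a triangle. In particular, for $d\ge3$, the cyclic family is truncatable if and only if $d=3$.

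Theorem 3 is proved in Appendix D, and Theorems 4 and 5 in Appendix E.

### B. Truncation Algorithm

Let $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$. Write $\mathcal X_H,\mathcal X_L,\mathcal X_F$ for the results of truncating, respectively, all slices $\mathcal X(i,:,:)$, $\mathcal X(:,j,:)$, and $\mathcal X(:,:,k)$ to rank $r$. Put
$$\Lambda=2r/\delta^2,\qquad L=2r^2/\delta^4,\qquad m_1=\lceil\sqrt\Lambda/\delta\rceil,\qquad m_2=\lceil m_1/\delta\rceil,$$
$$\Gamma=(15\sqrt rL)^{m_2},\qquad\kappa=\lceil\Lambda L^2r\Gamma^2/\delta^2\rceil.$$

For each $t\in[n_2]$, the algorithm maintains a box $A_t\times B_t\times C_t$ and a space $U_t$ of vectors supported on $A_t$. Let $\mathscr P_t$ be the orthogonal projector onto the tensors supported on this box whose mode-1 fibers lie in $U_t$. Set $\mathscr S=\sum_t\mathscr P_t$.

Define the Fejér polynomial $\varphi_m$, of degree $m-1$, and the polynomial $h_m$ by
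$$\varphi_m(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2,\qquad h_m(x)=\frac{1-\varphi_m(x)}x.$$
Finally, let
$$\mathrm{Filter}_m(\mathcal Z)=(\mathscr P_t\mathcal W)_{t\in[n_2]},\qquad\mathcal W=\Lambda^{-1}h_m(\mathscr S/\Lambda)\mathcal Z.\tag{5}$$

**Algorithm 1: Simultaneous truncation at order three.**

1. Let $Q_k$ project onto the row space of $\mathcal X_F(:,:,k)$, and $Q_i'$ onto the column space of $\mathcal X_H(i,:,:)$. Both act on $\mathbb R^{n_2}$.
2. Draw independent uniform $\theta_t\in(0,1]$. Set $B_t=[n_2]$ and
$$A_t=\{i:\theta_t\le rQ_i'(t,t)/\delta^4\},\qquad C_t=\{k:\theta_t\le Q_k(t,t)/\delta^2\}.$$
3. Delete from all $A_t$ every index that lies in more than $L$ of them. Do the same for the $C_t$, with threshold $\Lambda$. Let $U_t$ be the column space of $\mathcal X_L(:,t,:)$ after its rows outside $A_t$ are set to zero.
4. Compute $(\mathcal M_t)=\mathrm{Filter}_{m_1}(\mathcal X_L)$. Keep each $j$ only in the $B_t$ belonging to the $\kappa$ largest values of $\|\mathcal M_t(:,j,:)\|_F$.
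5. With the new boxes, compute $(\mathcal M'_t)=\mathrm{Filter}_{m_2}(\mathcal X_H)$. Write $\mathcal M_t'=\sum_u u\circ H_{t,u}$ over an orthonormal basis of $U_t$. Truncate each matrix $H_{t,u}$ to rank $\kappa$, and return the sum of all resulting terms.

### C. Computational Complexity

The algorithm uses $O(\sqrt r/\delta^3)$ applications of $\mathscr S$ and $O(n_1+rn_2+n_3)$ matrix SVDs. The large number $\kappa$ serves only as a cap. The cost is therefore polynomial in the tensor size, $r$, and $1/\delta$.

## VII. Conclusion

Approximate low rank in each mode does not imply approximate low tensor-element rank in all modes at once. As a result, the METNN can lose almost the whole exponent of the sample saving that each of its terms achieves. For $d\ge4$, learning the transforms does not prevent this, while the latent model succeeds on the same tensors. At bounded rank and fixed transforms, a triangle is the only family of several mode pairs that admits dimension-free simultaneous truncation.

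Three questions remain open. Our $K$ is a very small power of $n$, and we do not know how large it can be. We do not know whether the failure survives learned transforms at order three, or whether the rank in Theorem 3 can be made polynomial in $r/\delta$.

## Appendix A: Proof of Lemma 2

Symbols introduced in an appendix are local to it. We first choose $\gamma>0$ small in terms of $A$, and then let the integer $\ell$ be large.

*Step 1: A family of tensors.* Put
$$u_1=\tfrac15(3,4)^\top,\quad v_1=\tfrac15(4,-3)^\top,\quad u_2=\tfrac15(4,3)^\top,\quad v_2=\tfrac15(-3,4)^\top.$$
For real $z$, consider the $2\times2\times4$ tensor with frontal slices
$$\tfrac12(u_ju_j^\top-zv_jv_j^\top)\operatorname{diag}(1,\pm1),\qquad j=1,2.$$
Let $\mathcal G_z$ be its $\ell$th Kronecker power, so $\|\mathcal G_z\|_F^2=(1+z^2)^\ell$. The frontal slices of $\mathcal G_0$ have rank one, and hence $\operatorname{sr}_1(\mathcal G_0)=s_1:=4^\ell$.

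For fixed $a\in[2]^\ell$, the fibers $\mathcal G_z(a,b,:)$ are the rows of a mode-2 slice. They are mutually orthogonal because of the signs $\pm$. Put $\theta=288/625$, and let $\Delta$ be the Hamming distance between $a$ and $b$. The squared norm of such a fiber is
$$W_z(\Delta)=2^{-\ell}\big[\theta(1+z)^2\big]^\Delta\big[1+z^2-\theta(1+z)^2\big]^{\ell-\Delta}.$$
We use this formula for real $\Delta$ as well. For $0\le z\le2\gamma$, the function $W_z$ decreases, because $\theta<1/2$. The ratio $W_z/W_0$ is nondecreasing.

*Step 2: Splitting by distance.* Under the probability weights $W_0$, the distance $\Delta$ is Binomial$(\ell,\theta)$. Keep only the fibers of $\mathcal G_0$ with $\Delta\le(\theta+\gamma/20)\ell$. By Hoeffding's inequality, this changes $\mathcal G_0$ by at most $e^{-\gamma^2\ell/400}$ in Frobenius norm.

Let $s_2\le4^\ell$ be the number of retained fibers, rounded up to a power of two. The truncated tensor has $\operatorname{sr}_2\le s_2$. Put $\Delta_*=(\theta+\gamma/10)\ell$. Since $\log((1-\theta)/\theta)>1/7$, each retained fiber has weight at least $e^{\gamma\ell/140}W_0(\Delta_*)$. The weights sum to one, so
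$$W_0(\Delta_*)\le2e^{-\gamma\ell/140}/s_2.$$
For $z\in[\gamma,2\gamma]$, Taylor expansion gives
$$\frac1\ell\log\frac{W_z(\Delta_*)}{W_0(\Delta_*)}=\frac{-239z^2+125\gamma z}{337}+O(\gamma^3)\le-\frac{\gamma^2}4.$$
Split $\mathcal G_z=\mathcal G_z^-+\mathcal G_z^+$ according to whether $\Delta\le\Delta_*$ or $\Delta>\Delta_*$. The two monotonicity statements and the orthogonality of the rows yield
$$\|\mathcal G_z^-\|_F\le e^{-\gamma^2\ell/8},\qquad\operatorname{op}_2(\mathcal G_z^+)\le\sqrt{2/s_2}\;e^{-\gamma\ell/280}.\tag{6}$$

*Step 3: Extrapolation to $z=0$.* Let $D=\lfloor\gamma^2\ell/40\rfloor$ and $z_i=\gamma(1+i/D)$ for $0\le i\le D$. Let $\omega_i$ be the Lagrange weights for evaluation at zero. Then $\sum_i\omega_i=1$ and $\sum_i\omega_iz_i^j=0$ for $1\le j\le D$. Moreover,
$$\sum_i|\omega_i|\le\sum_i\frac{(2D)^D}{i!(D-i)!}\le11^D\le e^{\gamma^2\ell/16}.$$
Write $\mathcal G_0=\mathcal Z_1+\mathcal Z_2+\mathcal E$, where
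$$\mathcal Z_1=\mathcal G_0-\sum_i\omega_i\mathcal G_{z_i},\qquad\mathcal Z_2=\sum_i\omega_i\mathcal G^+_{z_i},\qquad\mathcal E=\sum_i\omega_i\mathcal G^-_{z_i}.$$
In orthonormal bases independent of $z$, each frontal slice of $\mathcal G_z$ is diagonal with entries $2^{-\ell}(-z)^j$. In $\mathcal Z_1$, all entries with $j\le D$ cancel. Together with (6), this gives
$$\operatorname{op}_1(\mathcal Z_1)\le\frac{(22\gamma)^D}{\sqrt{s_1}},\qquad\operatorname{op}_2(\mathcal Z_2)\le\sqrt{\frac2{s_2}}\;e^{\gamma^2\ell/16-\gamma\ell/280},$$
$$\|\mathcal E\|_F\le e^{-\gamma^2\ell/16},\qquad\|\mathcal Z_k\|_F\le1+11^D(1+4\gamma^2)^{\ell/2}\le e^{3\gamma^2\ell}.$$

Let $K$ be $e^{3A\gamma^2\ell}$ rounded up to a power of two. For small $\gamma$,
$$\tfrac1{40}\log\tfrac1{22\gamma}>\tfrac32A,\qquad\tfrac\gamma{280}-\tfrac{\gamma^2}{16}>\tfrac32A\gamma^2.$$
For large $\ell$, it follows that $\operatorname{op}_k(\mathcal Z_k)\le(Ks_k)^{-1/2}$ and $\|\mathcal Z_k\|_F\le K^{1/A}$. Both $\|\mathcal E\|_F$ and the truncation error of Step 2 are at most $\varepsilon$.

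*Step 4: Equalizing the modes.* Append modes of size one to reach order $d$. For every $k$, we have $\operatorname{sr}_k(\mathcal G_0)\le16^\ell$, the number of entries.

Call a unit-norm tensor *flat* if, for each $k$, all nonzero singular values of its mode-$k$ slices are equal. Their value is then $\operatorname{sr}_k^{-1/2}$. Slices of a Kronecker product are Kronecker products of slices. Hence flatness is preserved by $\otimes$, and both $\operatorname{sr}_k$ and $\operatorname{op}_k$ are multiplicative.

We use two flat tensors, whose remaining modes have size one.

- The vector $(1,1)/\sqrt2$ in position $l$ has $\operatorname{sr}_k=1$ for $k=l-1,l$, and $\operatorname{sr}_k=2$ otherwise.
- For $d\ge4$, the matrix $\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ in positions $l,l+1$ has $\operatorname{sr}_k=2$ for $k=l-1,l,l+1$, and $\operatorname{sr}_k=4$ otherwise.

Partition the $d-1$ cyclically consecutive indices other than $k$ into runs of length two or three. The corresponding Kronecker product is a flat tensor $\mathcal F_k$ with $\operatorname{sr}_k=2\operatorname{sr}_l$ for all $l\ne k$.

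Choose $a_1,a_2$ with $2^{a_k}s_k=16^\ell$, and set $\mathcal F=\mathcal F_1^{\otimes a_1}\otimes\mathcal F_2^{\otimes a_2}$. Its rank sums are $f\cdot(2^{a_1},2^{a_2},1,\dots,1)$ for a power of two $f$. Take $\mathcal B=\mathcal G_0\otimes\mathcal F$ and $s=16^\ell f$. Multiply the truncation of Step 2 and $\mathcal Z_1,\mathcal Z_2,\mathcal E$ by $\mathcal F$ in the same way, and take $\mathcal B_k=\mathcal B$ for $k\ne2$. Both assertions follow.

Finally, $K$, $s$, and all sides are $e^{O(\ell)}$. Padding with zeros gives a common side $n_0$ as required. ∎

## Appendix B: Proof of Theorem 1

Apply Lemma 2 with $A=8/\beta$. Put
$$m=n_0^{2d},\qquad n=mn_0,\qquad t=\frac{n_0^{d-1}}{2Ks},\qquad\lambda=\log n.$$
The number $t$ is an integer in $[1,m]$. We call a probability *negligible* if it decays faster than every power of $n$.

Divide $[n]^d$ into cubes of side $n_0$, indexed by $f\in\mathbb Z_m^d$. Call $f$ *active* if $\sum_lf_l\bmod m$ lies in $\{0,\dots,t-1\}$. The number of active cubes is
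$$N=tm^{d-1}=n^{d-1}/(2Ks).$$
For each active $f$, draw independent uniform signed permutations of the $d$ modes. For a tensor $\mathcal Z$ of side $n_0$, let $\mathcal Z^f$ be its image under these permutations. The entries of $\mathcal Z^f$ are centered and uncorrelated, with variance $\|\mathcal Z\|_F^2/n_0^d$.

Let $\mathcal Z^\sharp$ equal $N^{-1/2}\mathcal Z^f$ on each active cube and zero elsewhere. The map $\sharp$ is a linear isometry. Define
$$\mathcal X=\Phi_{T^\circ}^{-1}(\mathcal B^\sharp),\qquad\mathcal X_k=\Phi_{T^\circ}^{-1}(\mathcal B_k^\sharp).$$
Then $\|\mathcal X\|_F=1$, $\|\mathcal X_k\|_F\le1$, and $\|\mathcal X-\mathcal X_k\|_F\le\varepsilon$.

*Step 1: Ranks.* A mode-$k$ slice of $\mathcal B_k^\sharp$ meets $tm$ active cubes. Their ranks within this slice are independent, lie in $[0,n_0]$, and have mean at most $s/n_0^{d-2}$. The total mean is at most $n/(2K)$. By Hoeffding's inequality, the total exceeds $n/K$ with probability at most $\exp(-m/(2K^2t))$. This is negligible, so a union bound gives all the rank bounds.

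*Step 2: Entries.* Put $b=2^dn^{-d/2}$. An entry of $\mathcal X$ or $\mathcal X_k$ is a sum of independent centered contributions from the active cubes. Their total variance is at most $b^2$, and each is bounded by $N^{-1/2}n_0^{d/2}b\le b$. By Lemma 1(1), all entries are at most $2\lambda^2b\le\alpha$ in magnitude, except with negligible probability.

*Step 3: One choice of transforms.* Composing $T$ with the inverse of $T^\circ$, we may now take $\mathcal X=\mathcal B^\sharp$. Fix $T$ and $k\in\{1,2\}$.

Up to orthogonal factors, a mode-$k$ slice of $\Phi_T(\mathcal Z_k^\sharp)$ is the contraction of $\mathcal Z_k^\sharp$ with a fixed unit tensor $w$ over the other $d-2$ modes. It equals
$$N^{-1/2}\sum_{f\text{ active}}e_{f_k}e_{f_{k+1}}^\top\otimes H_f,\tag{7}$$
where $H_f$ is the contraction of $\mathcal Z_k^f$ with the corresponding block $w_f$ of $w$. The $H_f$ are independent and symmetrically distributed.

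Condition on the permutations and on the signs in positions $k,k+1$. Then
$$H_f=\sum_{j\in[n_0]^{d-2}}w_f(j)\Big(\prod_{l\ne k,k+1}\xi_l(j_l)\Big)S_j,$$
where the $\xi_l(j_l)$ are independent signs and $\|S_j\|\le(Ks)^{-1/2}$. By Lemma 1(1), a sum of fixed matrices $M_i$ with independent signs has norm at most $2\lambda^2(\sum\|M_i\|^2)^{1/2}$, except with negligible probability. Summing over one index at a time gives, with the same exception,
$$\|H_f\|\le(2\lambda^2)^{d-2}(Ks)^{-1/2}\quad\text{for all active }f.\tag{8}$$

Next, uncorrelatedness gives
$$\mathbb EH_fH_f^\top=\mathbb EH_f^\top H_f=\|\mathcal Z_k\|_F^2\|w_f\|_F^2\,n_0^{1-d}I.$$
Each block of $w$ occurs exactly $t$ times in each block row and block column of (7). The variance parameter of (7) is therefore $\|\mathcal Z_k\|_F^2n^{1-d}$.

Replace $H_f$ by zero whenever it violates (8). This keeps it centered and does not increase its second moments. Since $(NKs)^{-1/2}=\sqrt2\,n^{-(d-1)/2}$, Lemma 1(1) and a union bound over the slices give
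$$\operatorname{op}_k(\Phi_T(\mathcal Z_k^\sharp))\le\frac{\lambda K^{\beta/8}+(2\lambda^2)^{d-1}}{n^{(d-1)/2}}\le\frac{K^{\beta/4}}{d\,n^{(d-1)/2}},\tag{9}$$
except with negligible probability. Define
$$g_T=\max_{\|\mathcal Y\|_F\le1}\Big\{\langle\mathcal X,\mathcal Y\rangle-K^{\beta/4}n^{-(d-1)/2}\|\mathcal Y\|_{\mathrm{METNN}(T)}\Big\}.$$
We have $\mathcal X=\mathcal Z_1^\sharp+\mathcal Z_2^\sharp+\mathcal E^\sharp$. By (1) and (9), $g_T\le\varepsilon$ except with negligible probability. This suffices for $d=3$.

*Step 4: All transforms when $d\ge4$.* Since $g_T\le1$ always, $\mathbb Eg_T\le2\varepsilon$ for large $n$. Let $\mathcal Y$ be a maximizer, with restriction $\mathcal Y_f$ to cube $f$. Changing the randomness of that cube lowers $g_T$ by at most $2N^{-1/2}\|\mathcal Y_f\|_F$. Lemma 1(2) applies with $v=4/N$ and gives
$$\mathbb P(g_T>3\varepsilon)\le e^{-\varepsilon^2N/8}.$$

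The tuples $T$ have a net of size at most $(3d/\varepsilon)^{dn^2}$, with spectral-norm accuracy $\varepsilon/d$ in each factor. Moving $T$ to its net point while keeping the core of $\mathcal Y$ fixed preserves the penalty and moves $\mathcal Y$ by at most $\varepsilon$. Thus $g_T$ changes by at most $\varepsilon$.

For $d\ge4$, we have $N\ge m^3$ and $\varepsilon\ge1/n_0$, so $\varepsilon^2N\ge n^2n_0^4$. A union bound over the net gives $\sup_Tg_T\le4\varepsilon$ with probability tending to one.

Fix an outcome on which all the required events hold. Choose $c\le\beta/8$ so small that $n^c\le K$ and $4\varepsilon\le K^{-c}$ for large $K$. Homogeneity and the symmetry $\mathcal Y\mapsto-\mathcal Y$ give (3). ∎

## Appendix C: Proof of Theorem 2

*Part 1.* The tensor $\mathcal X_k+(\mathcal X-\mathcal X_k)_\Omega$ is feasible. By Markov's inequality, $\|(\mathcal X-\mathcal X_k)_\Omega\|_F^2\le\rho K^{-c}$ for all $k$, with probability at least $1-dK^{-c}$. On this event, (2) bounds the optimal value of every model in part 1 by
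$$n^{(d-1)/2}\big(K^{-1/2}+\sqrt{\rho K^{-c}}\big)\le V:=2K^{-c/2}\sqrt{\rho n^{d-1}}.$$

Let $\mathbb K$ be the set of tensors with entries bounded by $\alpha$ that are combinations of unit-norm outer products, with absolute coefficients summing to at most $V$. Taking the SVDs of the slices shows that every minimizer lies in $\mathbb K$, whatever its transforms.

Let $\chi_i$ indicate that position $i$ is observed. A minimizer agrees with $\mathcal X$ on $\Omega$, so its squared error is at most
$$S=\frac1\rho\sup_{\mathcal Z\in\mathbb K}\sum_i(\rho-\chi_i)(\mathcal Z_i-\mathcal X_i)^2.$$
Adjoin $\mathcal X$ to the set in this supremum, and call the result $S_+=\max(S,0)$. Let $\Xi$ have entries $\xi_i\chi_i$, with independent signs $\xi_i$. The square function is $4\alpha$-Lipschitz on $[-2\alpha,2\alpha]$. Symmetrization and contraction [24] give
$$\mathbb ES_+\le\frac{8\alpha}\rho\,\mathbb E\sup_{\mathcal Z\in\mathbb K\cup\{\mathcal X\}}\langle\Xi,\mathcal Z\rangle\le\frac{8\alpha}\rho\big(V\,\mathbb E\|\Xi\|_\sigma+\sqrt\rho\big).$$

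The tensor $\Xi$ is the difference of two tensors, each with independent Bernoulli$(\rho/2)$ entries. Also, $\rho/2\ge(\log n)/n$ for large $n$. Lemma 1(3) and the trivial bound $\|\Xi\|_\sigma\le n^{d/2}$ give $\mathbb E\|\Xi\|_\sigma=O(\sqrt{\rho n}\log^{d-2}n)$. Therefore
$$\mathbb ES_+=O(K^{-c/2}\log^{d+1}n).$$
Since $K\ge n^c$, Markov's inequality gives $S_+\le K^{-2c/5}$ with probability tending to one.

*Part 2.* The tensor $\mathcal X_\Omega$ is feasible. With probability at least $1-K^{-\beta/4}$, we have $\|\mathcal X_\Omega\|_F^2\le K^{-3\beta/4}$. By (2), a minimizer and its transforms then satisfy
$$\|\hat{\mathcal X}\|_{\mathrm{METNN}(T)}\le n^{(d-1)/2}K^{-3\beta/8}.$$
Inequality (3) gives $\langle\mathcal X,\hat{\mathcal X}\rangle\le K^{-\beta/8}+K^{-c}\|\hat{\mathcal X}\|_F$. If $\|\hat{\mathcal X}\|_F\ge2$, the error is at least one. Otherwise it is at least $1-\langle\mathcal X,\hat{\mathcal X}\rangle\ge1-3K^{-c}$. ∎

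## Appendix D: Proof of Theorem 3

Normalize $\|\mathcal X\|_F=1$, and put $\tau=\max_e\tau_e^r(\mathcal X)$.

*Step 1: A local representation.* For the sets in line 2, let $p_{tk}=\min\{1,Q_k(t,t)/\delta^2\}$. Let $I_A$ denote the coordinate projector onto $A$, and define
$$\mathcal N_t(:,:,k)=\frac{\mathbf 1[k\in C_t]}{p_{tk}}\,I_{A_t}\mathcal X_L(:,t,k)\,Q_k(t,:),$$
with value zero if $p_{tk}=0$. Since $\|Q_k(t,:)\|^2=Q_k(t,t)$,
$$\mathbb E\|\mathcal N_t(:,:,k)\|_F^2\le\max\{Q_k(t,t),\delta^2\}\,\|\mathcal X_L(:,t,k)\|^2.\tag{10}$$
In particular, $\mathbb E\sum_t\|\mathcal N_t\|_F^2\le1$.

Set $\omega(i,t,k)=\mathbb P(i\in A_t\mid k\in C_t)$ if $0<p_{tk}<1$. Set it to $\mathbf 1[i\in A_t]$ if $p_{tk}=1$, and to one if $p_{tk}=0$. Let $\bar{\mathcal X}$ have frontal slices $(\omega\odot\mathcal X_L)(:,:,k)Q_k$. Only pairs with $0<p_{tk}<1$ contribute to $\sum_t\mathcal N_t-\bar{\mathcal X}$. Their contributions are centered and independent over $t$. By (10), this difference has mean squared norm at most $\delta^2$.

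The shared thresholds ensure that $\omega(i,t,k)=1$ unless $Q_i'(t,t)<\delta^2Q_k(t,t)/r$. Moreover,
$$\mathcal X_H(i,t,k)^2\le Q_i'(t,t)\|\mathcal X_H(i,:,k)\|^2,\qquad\sum_tQ_k(t,t)\le r.$$
Hence $\|(1-\omega)\odot\mathcal X_H\|_F\le\delta$. Since $\mathcal X(:,:,k)Q_k=\mathcal X_F(:,:,k)$ and $0\le\omega\le1$,
$$\|\mathcal X-\bar{\mathcal X}\|_F\le\tau+\|\omega\odot(\mathcal X-\mathcal X_L)\|_F+\|(1-\omega)\odot\mathcal X\|_F\le3\tau+\delta.$$

By Chebyshev's inequality, line 3 deletes each index with probability at most $\delta^2$. Setting the deleted slices of every $\mathcal N_t$ to zero adds at most $\sqrt2\delta$ to the expected error. We now have $\mathcal N_t\in\operatorname{range}\mathscr P_t$ and
$$\mathbb E\Big\|\mathcal X-\sum_t\mathcal N_t\Big\|_F\le3\tau+4\delta,\qquad\mathbb E\sum_t\|\mathcal N_t\|_F^2\le1.\tag{11}$$

*Step 2: Accuracy of the filter.* Each $k$ lies in at most $\Lambda$ sets $C_t$. Thus $0\preceq\mathscr S\preceq\Lambda I$, and tensors $\mathcal D_t$ supported on the boxes satisfy
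$$\Big\|\sum_t\mathcal D_t\Big\|_F^2\le\Lambda\sum_t\|\mathcal D_t\|_F^2.\tag{12}$$
On $[0,1]$, we have $0\le\varphi_m\le1$ and $\sqrt x\,\varphi_m(x)\le1/m$. Markov's inequality for polynomials gives $0\le h_m\le m^2$, and so $xh_m(x)^2\le m^2$.

Let $\mathscr R=\varphi_m(\mathscr S/\Lambda)$. Suppose $\mathcal N_t\in\operatorname{range}\mathscr P_t$ and $\sum_t\|\mathcal N_t\|_F^2=J^2$. For a unit tensor $\mathcal V$,
$$\Big\langle\mathcal V,\mathscr R\sum_t\mathcal N_t\Big\rangle=\sum_t\langle\mathscr P_t\mathscr R\mathcal V,\mathcal N_t\rangle\le J\langle\mathscr R\mathcal V,\mathscr S\mathscr R\mathcal V\rangle^{1/2}\le\frac{J\sqrt\Lambda}m.$$
The outputs $\mathcal M_t$ of (5) sum to $(I-\mathscr R)\mathcal Z$. Both $\mathscr R$ and $I-\mathscr R$ are contractions. Consequently,
$$\Big\|\mathcal X-\sum_t\mathcal M_t\Big\|_F\le\Big\|\mathcal X-\sum_t\mathcal N_t\Big\|_F+\frac{J\sqrt\Lambda}m+\|\mathcal X-\mathcal Z\|_F,\tag{13}$$
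$$\sum_t\|\mathcal M_t\|_F^2=\langle\mathcal W,\mathscr S\mathcal W\rangle\le\frac{m^2}\Lambda\|\mathcal Z\|_F^2.\tag{14}$$

*Step 3: Nuclear norms under the filter.* Define
$$\nu_H(\mathcal Z)^2=\sum_i\|\mathcal Z(i,:,:)\|_*^2,\qquad\nu_L(\mathcal Z)^2=\sum_j\|\mathcal Z(:,j,:)\|_*^2.$$
Let $P_t$ project onto $U_t$, which has dimension at most $r$. For every matrix $M$,
$$\sum_t\|P_tMI_{C_t}\|_*\le L\|M\|_*.\tag{15}$$
Indeed, for $M=xy^\top$, the left side is at most $\sum_t\|I_{A_t}x\|\|I_{C_t}y\|\le L\|x\|\|y\|$. The general case follows from the SVD.

Similarly, the sum $\sum_t|P_t|$ of entrywise absolute values has spectral norm at most $g=\sqrt rL$. Hence $\mathscr S$ has operator norm at most $g$ for both $\nu_H$ and $\nu_L$.

Expand $h_m$ in Chebyshev polynomials of $1-2x$. The coefficients have magnitude at most $2m^2$. By the three-term recurrence, the $j$th Chebyshev polynomial of $I-2\mathscr S/\Lambda$ has operator norm at most $(2g+3)^j$. For either norm $\nu$ and $m\le m_2$, the tensor in (5) thus satisfies
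$$\nu(\mathcal W)\le m^3(5g)^m\nu(\mathcal Z)\le\Gamma\nu(\mathcal Z).\tag{16}$$

*Step 4: The two truncations.* After the $\kappa$ largest terms of a nonnegative sequence are removed, the remaining squares sum to at most the square of the original sum divided by $\kappa$.

By (13), the filter in line 4 adds at most $\tau+\delta$ to the expected error in (11). Since $\nu_L(\mathcal X_L)\le\sqrt r$, inequalities (15) and (16) give
$$\sum_j\Big(\sum_t\|\mathcal M_t(:,j,:)\|_F\Big)^2\le L^2r\Gamma^2.$$
By (12) and the choice of $\kappa$, restricting the $\mathcal M_t$ to the new boxes costs at most $\delta$.

Use the restricted tensors as the $\mathcal N_t$ in (13). By (14), they have $J\le m_1/\sqrt\Lambda$. The filter in line 5 therefore adds at most $\tau+\delta$.

For the tensor $\mathcal W$ of this second filter, $\|H_{t,u}\|_*^2\le\sum_{i\in A_t}\|\mathcal W(i,:,:)\|_*^2$. By (16),
$$\sum_{t,u}\|H_{t,u}\|_*^2\le rL\,\nu_H(\mathcal W)^2\le r^2L\Gamma^2.$$
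By (12), the final truncation costs at most $\delta$. The total expected error is at most $5\tau+8\delta$.

Each box carries at most $r\kappa$ outer products, and each index of each mode lies in at most $\kappa$ boxes. Every slice of $\mathcal Y$ thus has rank at most $r\kappa^2$. Since $m_2=O(\sqrt r/\delta^3)$, this is the stated bound. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Work in the four-dimensional projective space over $\mathbb F_q$. It has
$$J=(q^2+1)(q^4+q^3+q^2+q+1)\le3q^6$$
planes, equally many lines, and fewer points. Each plane contains $s=q^2+q+1$ points and $s$ lines. Index the four modes by planes $\pi$, planes $\pi'$, points $p$, and lines $l$. Set
$$\mathcal X(\pi,\pi',p,l)=\mathbf 1[\pi=\pi']\,\mathbf 1[p\in\pi]\,\mathbf 1[l\subset\pi].$$
Then $\|\mathcal X\|_F=s\sqrt J$.

Every $\{3,4\}$-slice has rank at most one. A slice that involves exactly one of the first two modes has at most one nonzero row. If $p\notin l$, exactly one plane contains both, so the corresponding $\{1,2\}$-slice has rank one. The slices with $p\in l$ carry a fraction $(q+1)/s\le1/q$ of $\|\mathcal X\|_F^2$. This proves part 1.

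Let $N_\pi$ be the $s\times s$ point–line incidence matrix of $\pi$, and let $E$ be the all-ones matrix. Its row and column sums equal $q+1$, and $N_\pi N_\pi^\top=qI+E$. Therefore
$$E=D_\pi+\frac s{q+1}N_\pi,\qquad\|D_\pi\|=\frac{s\sqrt q}{q+1}\le\frac s{\sqrt q}.$$
Insert this decomposition into each nonzero $\{3,4\}$-slice of $\mathcal X$. The matrices $D_\pi$ contribute at most $s\sqrt{RJ/q}\,\|\mathcal Y\|_F$ to $|\langle\mathcal X,\mathcal Y\rangle|$.

The remainder has $J(q+1)$ nonzero $\{1,2\}$-slices, one for each incident pair $(p,l)$. Each is diagonal with spectral norm $s/(q+1)$. Its contribution is at most $s\sqrt{RJ/(q+1)}\,\|\mathcal Y\|_F$. Adding the two bounds proves part 2. ∎

*Proof of Theorem 5.* A single pair is truncatable by the matrix SVD. For a triangle, apply Theorem 3 to each third-order subtensor on its three modes, choosing an outcome whose error is at most the mean. By Minkowski's inequality, the total error is at most $15\max_{e\in G}\tau_e^r(\mathcal X)+8\delta\|\mathcal X\|_F$.

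If $G$ contains two disjoint pairs, label them $\{1,2\}$ and $\{3,4\}$, and give all other modes size one. Theorem 4, with $q\to\infty$, shows that $G$ is not truncatable.

A graph without two disjoint edges is a triangle or a star. It remains to treat stars with at least two edges. Label two of these edges $\{1,2\}$ and $\{2,3\}$, and give the remaining modes size one.

Let $\varrho=1-h^{-1/2}$. For $x,y\in\{\pm1\}^h$ and $j\in[h]$, put
$$P(x,y)=4^{-h}\prod_{i=1}^h(1+\varrho x_iy_i),\qquad\mathcal X(x,j,y)=\sqrt{P(x,y)}\,(x_j+y_j).$$
Then $\|\mathcal X\|_F^2=2h(1+\varrho)$. Define
$$\mathcal Z(x,j,y)=\sqrt{P(x,y)}\,(x_j-\varrho y_j),$$
and define $\mathcal Z'$ by exchanging the roles of $x$ and $y$.

For fixed $y$, the slice of $\mathcal X-\mathcal Z$ has rank one. The slice of $\mathcal Z$ has orthogonal columns of squared norm $2^{-h}(1-\varrho^2)$. The symmetric statements hold for fixed $x$ and $\mathcal Z'$. Both relative tails are therefore at most $\sqrt{(1-\varrho)/2}$, which tends to zero.

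Suppose $\mathcal Y$ has rank at most $R$ for both pairs. Then $|\langle\mathcal Z,\mathcal Y\rangle|$ and $|\langle\mathcal Z',\mathcal Y\rangle|$ are at most $\sqrt{R(1-\varrho^2)}\,\|\mathcal Y\|_F$. Since $\mathcal Z+\mathcal Z'=(1-\varrho)\mathcal X$,
$$|\langle\mathcal X,\mathcal Y\rangle|\le\sqrt{2R}\,h^{-1/4}\|\mathcal X\|_F\|\mathcal Y\|_F.$$
Letting $h\to\infty$ shows that the star is not truncatable. ∎
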